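\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\setlist[enumerate]{label={\normalfont\textbf{\roman*)}}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}_\alpha}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bz}{\bm{\zeta}}

\title{On prescribed-time algorithms with an absolute deadline\\ that are robust to almost every measurement noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prescribed-time algorithm has an absolute deadline if it brings the state to zero by one fixed instant, whenever and wherever it is started. For chains of two or more integrators, every memoryless controller and every output-injection differentiator with this property is known to diverge under some arbitrarily small measurement noise. This paper shows that the destructive noises can be made negligible in the sense of measure. For each order, we construct a smooth controller and a smooth differentiator of these same forms that have an absolute deadline under matched disturbances of unknown bound. They stay bounded under almost every continuous noise, in the sense of prevalence, and their terminal error vanishes as that noise is scaled down. Under fractional Brownian noise, the differentiator attains the minimax rate in the noise intensity without knowing the intensity, the Hurst index, or the disturbance bound. In contrast, every linear algorithm of these forms with an absolute deadline diverges almost surely under such noise. Finally, consider any smooth disturbance-free nonlinear plant and any smooth feedback that meets an absolute deadline uniformly on bounded sets. We show that the feedback can be made robust in probability to Brownian noise on all state measurements without losing its deadline.
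\end{abstract}

\section{Introduction}

Prescribed-time algorithms use time-varying gains that become singular at a chosen instant $T$. The controllers of \citet{Song2017} regulate an integrator chain exactly at $T$ and need no bound on the matched disturbance. The observers of \citet{Holloway2019} recover the state exactly at $T$. The many later designs are reviewed by \citet{Bingol2026}.

\citet{Aldana2023} observed that many of these algorithms have an \emph{absolute deadline}: convergence occurs by $T$ from every initial state and every initial time. They proved that this property alone, in a memoryless controller or an output-injection differentiator of dimension $n\ge2$, allows an arbitrarily small measurement noise to cause divergence. In particular, no such differentiator is both exact and robust. Designs that aim at better noise behavior therefore avoid the singular gain. They use fixed-time feedback \citep{Chitour2019}, gains tuned to the initial state \citep{Polyakov2023}, or artificial delays \citep{Zhang2026}. For a known disturbance bound, \citet{Seeber2026} construct exact differentiators of any order with optimal worst-case accuracy. \citet{AbdelAal2026} determine how much gain exact convergence requires, and list measurement noise among the remaining questions.

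The destructive noises of \citet{Aldana2023} are tailored to the algorithm. Their theorems do not say whether an absolute deadline must also fail under noise that arises by chance. This paper shows that it need not. The results are as follows.
\begin{itemize}
\item The known limitation is not confined to a few special signals. Every locally Lipschitz algorithm of the two forms above with an absolute deadline diverges under a residual set of continuous noises. Every linear one diverges almost surely under fractional Brownian noise (Proposition~\ref{prop:limits}).
\item Inserting one smooth scalar nonlinearity into a linear design keeps the absolute deadline, also under disturbances of unknown bound, and gives robustness to almost every continuous noise (Theorem~\ref{thm:path}). The estimates hold path by path under an explicit roughness condition.
\item Under fractional Brownian noise of intensity $\sigma$, the resulting differentiator has the best possible terminal accuracy as a power of $\sigma$. One design achieves this for all Hurst indices (Theorem~\ref{thm:random}). The result carries over to output feedback.
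\item Robustness in probability to Brownian noise on all states can be obtained for any smooth disturbance-free plant that has a smooth feedback meeting an absolute deadline uniformly on bounded sets (Theorem~\ref{thm:general}).
\end{itemize}
To our knowledge, these are the first robustness guarantees under non-vanishing random measurement noise within the classes covered by the impossibility theorems of \citet{Aldana2023}.

The idea is to apply the large gain only on a sequence of thin shells that contract as $t\to T$. A noise-free trajectory cannot cross a sufficiently distant shell, which enforces the deadline. A rough measurement spends so little time in the distant shells that they have almost no effect.

Several ingredients have precedents. Scaling the state by powers of $T-t$ is standard \citep{Song2017,Chitour2019}. Families of parallel switching surfaces were used by \citet{Drakunov1993} for unknown control directions. That an irregular signal averages out a nonlinearity is the principle behind dither \citep{Zames1976} and regularization by noise \citep{Catellier2016}, which \citet{Galeati2022} formulated in terms of prevalence. Our roughness condition is the classical energy condition of fractal geometry \citep{Falconer2003}, applied to prevalent functions by \citet{Fraser2012} and \citet{Bayart2013}.

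\medskip\noindent\textbf{Notation:}
Throughout, $h=T-t$ is the remaining time and $\x(T^-)=\lim_{t\to T^-}\x(t)$. The Euclidean norm is $\|\cdot\|$, the unit vectors are $\e_i$, and $\mb J$ is the shift matrix with $\mb J\x=[x_2,\dots,x_n,0]^\top$. The Lebesgue measure of a set $E$ is $|E|$, and $\delta_{ik}$ is the Kronecker symbol. Smooth means $C^\infty$. For $H\in(0,1)$, $B^H$ is fractional Brownian motion, the continuous centered Gaussian process with $B^H(0)=0$ and $\EE|B^H(t)-B^H(t')|^2=|t-t'|^{2H}$. All proofs are in the Appendix.

\section{Preliminaries and definitions}

Let $n\ge2$ and $t\in[0,T)$. We consider an integrator chain under memoryless feedback,
\begin{equation}\label{eq:control}
\dot\x=\mb J\x+\e_n v(t,\x+\bm\eta)+\mb d,
\end{equation}
and the error dynamics of a differentiator,
\begin{equation}\label{eq:diff}
\dot\x=\mb J\x+\bm\phi(t,x_1+\eta_1)+\mb d.
\end{equation}
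The noise $\bm\eta:[0,T]\to\RR^n$ is measurable and bounded. The disturbance is \emph{matched} if $\mb d=d\,\e_n$ with $|d|\le L$. For a differentiator, $d$ is the $n$-th derivative of the signal. We allow the more general situation in which, along the solution,
\begin{equation}\label{eq:dist}
|d_i(t)|\le L\bigl(\delta_{in}+|x_1(t)|+\dots+|x_i(t)|\bigr),\qquad i=1,\dots,n.
\end{equation}
This includes plants and observers with lower triangular nonlinearities of linear growth and of global Lipschitz type, respectively. None of the algorithms below uses $L$.

\begin{defn}[Absolute deadline; \citealp{Aldana2023}]
A system has an \emph{absolute deadline} at $T$ if, without noise, each solution starting from any state at any time $s\in[0,T)$ exists on $[s,T)$ and satisfies $\x(T^-)=\mb 0$.
\end{defn}

\begin{defn}[Rough signal]
A measurable function $\nu:[0,T]\to\RR$ is \emph{rough} if, for some $\alpha\in(1,2)$, it has finite energy
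\[
\En(\nu)=\int_0^T\!\!\int_0^T\frac{dt\,dt'}{\bigl(|t-t'|+|\nu(t)-\nu(t')|\bigr)^{\alpha}}.
\]
\end{defn}

The graph of a rough signal has dimension greater than one, so no Lipschitz signal is rough. The following standard estimate shows that common noise models are rough.

\begin{prop}\label{prop:rough}
Let $H\in(0,1)$, and let $\nu$ be a measurable random process such that
\begin{equation}\label{eq:smallball}
\PP\bigl(|\nu(t)-\nu(t')|\le r\bigr)\le \frac{A\,r}{|t-t'|^{H}}\qquad\text{for all } r>0,\ t\ne t'.
\end{equation}
If $1<\alpha<2-H$, then $\EE\,\En(\nu)\le CA$, with $C$ depending only on $\alpha,H,T$. Condition \eqref{eq:smallball} holds with $A=1/\sigma$ for $\nu=g+\sigma B^H$, where $\sigma>0$ and $g$ is any deterministic measurable function.
\end{prop}

A Borel subset of $C([0,T];\RR^n)$ is \emph{prevalent} if there is a Borel probability measure under which all of its translates have probability one. A property holds for \emph{almost every} continuous noise if it holds on a prevalent set. This is the usual replacement for ``Lebesgue almost everywhere'' in function spaces \citep{Hunt1992}. The topological counterpart is a \emph{residual} set, which contains a countable intersection of dense open sets.

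The next proposition shows what cannot be achieved. Its proof uses the offset and ramp substitutions of \citet{Aldana2023}.

\begin{prop}\label{prop:limits}
Suppose that \eqref{eq:control} or \eqref{eq:diff}, with $\mb d=\mb 0$, has an absolute deadline. Let $v$, respectively $\bm\phi$, be continuous, and Lipschitz in its second argument on compact sets. Fix $\x(0)$. Then,
\begin{enumerate}
\item The noises for which the solution is unbounded form a residual subset of $C([0,T];\RR^n)$.
\item If $v$, respectively $\bm\phi$, is linear in its second argument and $\bm\eta=\sigma B^H\e_1$, then the solution is almost surely unbounded, for all $\sigma>0$ and $H\in(0,1)$.
\end{enumerate}
\end{prop}

\section{Robustness and performance guarantees}

\subsection{Controllers and differentiators for integrator chains}

Fix an integer $j_0\ge3$ and a smooth function $\Gamma:[0,\infty)\to[0,1]$ such that
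\begin{equation}\label{eq:comb}
\begin{aligned}
\Gamma(r)&=1&&\text{if } r\le j_0,\text{ or if } |r-j|\le 2^{-j}\text{ for some integer } j\ge j_0,\\
\Gamma(r)&=0&&\text{if } r>j_0\text{ and } |r-j|\ge 2^{1-j}\text{ for all integers } j\ge j_0.
\end{aligned}
\end{equation}
The graph of $\Gamma$ is a comb with increasingly thin teeth. For a gain $K>0$, put
\[
\Psi(w)=K\,w\,\Gamma(|w|).
\]
Define $\gamma_i$ and $\beta_i$ by the polynomial identities
\begin{equation}\label{eq:gains}
(\lambda+1)^{n-1}=\sum_{i=1}^n\gamma_i\prod_{m=0}^{i-2}(\lambda-n+m)=\sum_{i=1}^n\beta_i\prod_{m=1}^{n-i}(\lambda-m).
\end{equation}
In particular, $\gamma_n=\beta_1=1$ and $\gamma_1=(n+1)^{n-1}$. The proposed controller and differentiator are
\begin{align}
v(t,\y)&=-\Psi\Bigl(\sum_{i=1}^n\frac{\gamma_i\,y_i}{h^{n+1-i}}\Bigr),\label{eq:v}\\
\phi_i(t,y)&=-\beta_i\,h^{n-i}\,\Psi\Bigl(\frac{y}{h^n}\Bigr),\qquad i=1,\dots,n.\label{eq:phi}
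\end{align}
Both are smooth for $t<T$. We write $\psi(t)$ for the value of $\Psi$ along a solution. The noise acts only through the scalar signal
\[
\nu=\sum_{i=1}^n\gamma_i h^{i-1}\eta_i\quad\text{for the controller},\qquad \nu=\eta_1\quad\text{for the differentiator}.
\]

\begin{thm}\label{thm:path}
There is $K_0$, depending only on $n$, such that the following holds for all $K\ge K_0$, both for \eqref{eq:control} with \eqref{eq:v} and for \eqref{eq:diff} with \eqref{eq:phi}. Given $L,R\ge0$ and $\alpha\in(1,2)$, there is a constant $C$ such that every solution with $\|\x(0)\|\le R$ and \eqref{eq:dist} has these properties, for all $t\in[0,T)$ and $i=1,\dots,n$.
\begin{enumerate}
\item If $\bm\eta=\mb 0$, then $|x_i(t)|\le Ch^{n+1-i}$ and $|\psi(t)|\le C$. Moreover, the system has an absolute deadline at $T$, whatever the value of $L$.
\item If $\En(\nu)<\infty$, then $\x(T^-)$ exists and
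\[
\|\x(t)\|+\int_0^T|\psi(t')|\,dt'\le C\log\bigl(2+\En(\nu)\bigr).
\]
\item If, in addition, $\|\bm\eta\|\le\bar\eta$ on $[0,T]$ with $\bar\eta\in(0,1]$, then
\[
|x_i(t)|\le Ch^{n+1-i}+C\,\bar\eta^{\,(n+1-i)/n}\log\bigl(2+\En(\nu)/\bar\eta\bigr).
\]
\item If $\nu\in C^n([0,T])$ and the disturbance is matched, then $\psi$ is bounded, $\x(T^-)$ exists, and $\|\x(T^-)\|\le C\max_{0\le m<n}|\nu^{(m)}(T)|$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:prevalent}
The continuous noises with rough $\nu$ form a Borel set, because $\En$ is lower semicontinuous by Fatou's lemma and rational $\alpha$ suffice. By Proposition~\ref{prop:rough}, each translate of this set has probability one under the law of $B^{1/2}\e_1$. Furthermore, $\En(\sigma\nu)\le\sigma^{-2}\En(\nu)$ for $\sigma\in(0,1]$. Hence, \emph{for almost every continuous noise $\bm\eta$, all solutions are bounded, and under the noise $\sigma\bm\eta$ they satisfy}
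\[
x_i(T^-)=O\bigl(\sigma^{(n+1-i)/n}\log(1/\sigma)\bigr)\qquad\text{as }\sigma\to0.
\]
The exceptional set does not depend on the initial state or the disturbance. The exponents are those of the differentiator of \citet{Levant2003}, which requires $L$. By Proposition~\ref{prop:limits}, the exceptional set is nevertheless residual.
\end{rem}

\begin{rem}\label{rem:floor}
The bound in item ii) does not involve the noise amplitude. Let $\mb g$ be any deterministic bounded noise, such as a destructive one from \citet{Aldana2023}, and let $\bm\eta=\mb g+\sigma B^{1/2}\e_1$. Take $\alpha<3/2$. By Proposition~\ref{prop:rough} and Jensen's inequality, the bound in item ii) has expectation at most $C\log(2+1/\sigma)$, uniformly in $\mb g$. Thus an arbitrarily weak Brownian component removes the divergence.
\end{rem}

\subsection{Optimal accuracy under random noise}

The accuracy improves when the noise is regular at the deadline. Consider a continuous random process $\nu_0$ that satisfies \eqref{eq:smallball} and, for every $p\ge1$ and some constants $A_p$,
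\begin{equation}\label{eq:modulus}
\EE|\nu_0(T)|^p\le A_p,\qquad \EE\sup_{T-\mu\le t\le T}|\nu_0(t)-\nu_0(T)|^p\le A_p\,\mu^{Hp}\quad\text{for }0<\mu\le T.
\end{equation}
These conditions hold for the signal $\nu$ if $\eta_1$ is $B^H$, or a stationary Ornstein--Uhlenbeck process with $H=1/2$. For the controller, $\eta_2,\dots,\eta_n$ may then be any continuous Gaussian processes jointly independent of $\eta_1$. Define
\[
r_1=1,\qquad r_i=\frac{n+1-i}{n-H},\quad i=2,\dots,n.
\]

\begin{thm}\label{thm:random}
Let $H\in(0,1)$, $L>0$, and $R\ge0$. Then,
\begin{enumerate}
\item Consider either algorithm of Theorem~\ref{thm:path} with $\nu=\sigma\nu_0$, where $\sigma\in(0,1]$ and $\nu_0$ is as above. There are random variables $Z_\sigma$ with $\sup_\sigma\EE Z_\sigma^p<\infty$ for all $p\ge1$ such that, almost surely, all solutions with $\|\x(0)\|\le R$ and \eqref{eq:dist} have a limit at $T$ and satisfy
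\[
|x_i(t)|\le Ch^{n+1-i}+Z_\sigma\,\sigma^{r_i},\qquad t\in[0,T),\quad i=1,\dots,n.
\]
The constant $C$ is deterministic and independent of $\sigma$.
\item There is $c>0$ such that, for all $\sigma\in(0,1]$, all $i$, and every measurable $\mathcal D:C([0,T])\to\RR$,
\[
\sup_f\ \EE\bigl|\mathcal D(f+\sigma B^H)-f^{(i-1)}(T)\bigr|\ge c\,\sigma^{r_i}.
\]
The supremum is over smooth $f$ with $|f^{(n)}|\le L$ and $f(0)=\dots=f^{(n-1)}(0)=0$.
\end{enumerate}
\end{thm}

\begin{rem}
The estimator in item ii) may store the whole measurement and may know $\sigma$, $H$, and $L$. The differentiator \eqref{eq:phi} has $n$ states, knows none of these quantities, and attains the same exponents. In item i), the disturbance may depend on the entire noise path.
\end{rem}

The differentiator also yields an output feedback. Consider the plant $\dot{\mb q}=\mb J\mb q+\e_n(u+d)$ with $|d|\le L$ and output $y=q_1+\eta_1$. Put
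\[
\mb F=\mb J+\operatorname{diag}(n,n-1,\dots,1).
\]
Since $(\mb F,\e_n)$ is controllable, we can choose $\mb k$ with $\mb F-\e_n\mb k^\top$ Hurwitz. With $\bm\phi$ from \eqref{eq:phi} and $K\ge K_0$, let
\begin{equation}\label{eq:output}
\dot{\hat{\mb q}}=\mb J\hat{\mb q}+\e_nu-\bm\phi(t,y-\hat q_1),\qquad u=-\sum_{i=1}^n\frac{k_i\hat q_i}{h^{n+1-i}}.
\end{equation}

\begin{cor}\label{cor:output}
The closed loop with \eqref{eq:output} has an absolute deadline, for every $L$. If $\eta_1$ is rough, then $u$ is integrable and $\mb q(T^-)=\x(T^-)$, where $\x=\mb q-\hat{\mb q}$ solves \eqref{eq:diff}. Hence the terminal bounds of Theorem~\ref{thm:path}-iii) and Theorem~\ref{thm:random}-i) apply to $\mb q(T^-)$.
\end{cor}

\begin{rem}
Under fractional Brownian noise, these exponents are optimal for output feedback as well. Let $\mb q(0)=\mb 0$, and let $f$ be the part of $q_1$ caused by $d$. A well-posed causal controller generates $u$ as a measurable functional of $f+\eta_1$. The quantity $f^{(i-1)}(T)-q_i(T^-)$ depends only on $u$. It is therefore an estimator of $f^{(i-1)}(T)$ with error $|q_i(T^-)|$, and Theorem~\ref{thm:random}-ii) applies. No optimality is claimed for \eqref{eq:v}, which has more measurements available.
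\end{rem}

\subsection{General nonlinear plants}

The method does not depend on the chain structure. For a general plant, it gives a qualitative result.

\begin{thm}\label{thm:general}
Let $\mb f:[0,T]\times\RR^n\times\RR^{n_u}\to\RR^n$ and $\mb v:[0,T)\times\RR^n\to\RR^{n_u}$ be smooth. Suppose that $\dot\x=\mb f(t,\x,\mb v(t,\x))$ has an absolute deadline at $T$, and that for each initial time the convergence is uniform over bounded sets of initial states. Let $\mb W$ be a standard $n$-dimensional Brownian motion. Then there is a smooth $G:[0,T)\times\RR^n\to[0,1]$ such that the system
\begin{equation}\label{eq:gated}
\dot\x=\mb f\bigl(t,\x,G(t,\y)\,\mb v(t,\y)\bigr),\qquad \y=\x+\sigma\mb W,
\end{equation}
has the following properties.
\begin{enumerate}
\item For $\sigma=0$, it has an absolute deadline at $T$.
\item Fix any initial state at $t=0$, and denote the solution by $\x^\sigma$. For every $\epsilon>0$,
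\[
\lim_{\sigma\to0^+}\PP\Bigl(\x^\sigma\text{ exists on }[0,T)\text{ and }\sup_{t<T}\|\x^\sigma(t)-\x^0(t)\|\le\epsilon\Bigr)=1.
\]
\end{enumerate}
\end{thm}

\begin{rem}
The function $G$ depends neither on $\sigma$ nor on the initial state. Item ii) is the usual robustness requirement, uniform convergence to the noise-free behavior, understood in probability. For \eqref{eq:control}, its worst-case version is impossible by \citet[Theorem~1]{Aldana2023}.
\end{rem}

\section{Discussion}

The common workarounds stop the algorithm before $T$ or inside a deadzone of positive width. Both give up exactness, and their tuning depends on the noise level. Saturating the linear law $\Psi(w)=Kw$ would keep the state bounded under every noise, but would lose the deadline for large states and disturbances. The comb \eqref{eq:comb} avoids these compromises for rough noise. In the proof of Theorem~\ref{thm:random}, one tooth confines the trajectory until the remaining time is of order $\sigma^{1/(n-H)}$. Afterwards, the time average of $|\psi|$ has bounded moments. The noise itself thus selects the time at which the high gain ceases to act.

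The controller \eqref{eq:v} still lacks uniform Lyapunov stability, as every controller \eqref{eq:control} with an absolute deadline does. This defect therefore does not by itself imply failure under typical noise.

The results have limits. Worst-case robustness remains impossible. Theorem~\ref{thm:path} covers rough noise and noise of class $C^n$, but not the intermediate case, such as integrated Brownian motion, unless a rough component is present as in Remark~\ref{rem:floor}. Optimality refers to the exponent of $\sigma$ only, and the constants obtained grow rapidly with $L$ and $R$. Finally, the analysis is in continuous time on $[0,T)$. A sampled implementation cannot resolve arbitrarily thin teeth, and sampling imposes its own restrictions on prescribed-time control \citep{Haimovich2022}.

\section{Illustrative Example}

Let $n=2$ and $T=1$, with a matched disturbance. Then \eqref{eq:gains} gives $\bm\gamma=[3,1]^\top$ and $\bm\beta=[1,2]^\top$. The controller, and the differentiator of a measured signal $y$, are
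\[
v=-\Psi\Bigl(\frac{3y_1}{h^2}+\frac{y_2}{h}\Bigr),\qquad
\dot{\hat q}_1=\hat q_2+h\,\Psi\Bigl(\frac{y-\hat q_1}{h^2}\Bigr),\quad
\dot{\hat q}_2=2\,\Psi\Bigl(\frac{y-\hat q_1}{h^2}\Bigr).
\]
For the noise-free controller, put $\zeta_1=x_1/h^2$ and $w=3x_1/h^2+x_2/h$. In the time $\tau=-\log h$,
\[
\zeta_1'=-\zeta_1+w,\qquad w'=4w-6\zeta_1-\Psi(w)+d.
\]
Take $K=57$, which is the value given by the proof of Lemma~\ref{lem:barrier} for both algorithms. For each integer $j\ge\max\{j_0,4L\}$, the vector field points into the rectangle $|w|\le j$, $|\zeta_1|\le4j$. This uses only the values $\Psi(\pm j)=\pm Kj$, so the teeth can be made thin. Every initial condition lies in such a rectangle, which gives $x_1=O(h^2)$ and $x_2=O(h)$. If $j=j_0$ can be used, the trajectory is exactly that of the linear controller.

Now let the position measurement carry the noise $\sigma B^{1/2}$. With $\Gamma\equiv1$, both algorithms are linear and diverge with probability one, for every $\sigma>0$. With the comb \eqref{eq:comb}, both remain bounded with probability one, and
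\[
\bigl(\EE|x_1(1^-)|^2\bigr)^{1/2}=O(\sigma),\qquad \bigl(\EE|x_2(1^-)|^2\bigr)^{1/2}=O(\sigma^{2/3}).
\]
No differentiator improves on these exponents.

\section{Conclusion}

An absolute deadline forces divergence under a residual set of noises, but this set can be negligible in the sense of measure. For integrator chains of any order, a single scalar nonlinearity gives exactness under disturbances of unknown bound and robustness to almost every continuous noise. For differentiation and output feedback, it also gives the optimal rate under fractional Brownian noise. A qualitative version holds for smooth disturbance-free nonlinear plants with a deadline that is uniform on bounded sets. Noise of intermediate smoothness and the best dependence on the disturbance bound remain open.

\appendix
\section{Appendix}

The letter $C$ denotes constants that may change from line to line. They may depend on the fixed data of the statement being proved, but not on the particular solution, the noise path, or $\sigma$.

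\subsection{Proof of Proposition \ref{prop:rough}}

Put $s=|t-t'|$ and $X=|\nu(t)-\nu(t')|$. By \eqref{eq:smallball},
\[
\EE(s+X)^{-\alpha}=\alpha\int_0^\infty\frac{\PP(X\le r)}{(s+r)^{\alpha+1}}\,dr\le\frac{\alpha A}{\alpha-1}\,s^{1-\alpha-H}.
\]
This is integrable over $[0,T]^2$ since $\alpha+H<2$. For $\nu=g+\sigma B^H$, the increment is Gaussian with standard deviation $\sigma s^H$. Its density is at most $1/(2\sigma s^H)$, which gives \eqref{eq:smallball}. \qed

\subsection{Proof of Proposition \ref{prop:limits}}

For $\varphi\in C_c^\infty((-1,1))$ and $\mu\in(0,T]$, write $\varphi_\mu(t)=\varphi((t-T)/\mu)$.

\textbf{Item i)}: For $M\in\mathbb N$, let $O_M$ be the set of continuous noises for which $\|\x(t)\|>M$ at some time in the maximal interval of existence. It is open by continuous dependence, so it suffices to show that it is dense. Suppose that an open ball misses $O_M$. All noises in this ball then give solutions on $[0,T)$ bounded by $M$.

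For \eqref{eq:diff}, the ball contains a noise whose first component is affine with slope $M+1$ near $T$. There, $\x+\eta_1\e_1+(M+1)\e_2$ is a noise-free solution. Hence $x_2(T^-)=-(M+1)$, a contradiction.

For \eqref{eq:control}, modify the center of the ball on a short final interval to obtain a noise $\bm\eta$ in the ball with $\dot{\bm\eta}=\mb J\bm\eta$ near $T$. There, $\x+\bm\eta$ is a noise-free solution, so $\x(T^-)=-\bm\eta(T)$. Take $\varphi=1$ near zero. For some $a>0$ and all $\mu$, the noise $\bm\eta+a\varphi_\mu\e_1$ lies in the ball and satisfies the same differential equation near $T$. The two solutions agree until $T-\mu$, and the limits of their first components differ by $a$. Since $|\dot x_1|\le M$ for both, $a\le2M\mu$. This fails for small $\mu$.

\textbf{Item ii)}: The Cameron--Martin norm $\|f\|_H$ is the supremum of $|\Lambda f|$ over continuous linear functionals $\Lambda$ on $C([0,T])$ with $\operatorname{Var}(\Lambda B^H)\le1$ \citep[Chapter~2]{Bogachev1998}. The covariance of $B^H$ is a positive multiple of
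\[
\int_\RR(e^{\mathrm i\omega t}-1)(e^{-\mathrm i\omega t'}-1)|\omega|^{-1-2H}d\omega.
\]
Since $\varphi_\mu(0)=0$, Fourier inversion gives $\varphi_\mu(t)=\frac1{2\pi}\int(e^{\mathrm i\omega t}-1)\widehat{\varphi_\mu}(\omega)\,d\omega$. The Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{eq:CM}
\|\varphi_\mu\|_H^2\le C\int_\RR|\widehat{\varphi_\mu}(\omega)|^2|\omega|^{1+2H}d\omega\le C\mu^{-2H}.
\end{equation}

By linearity, $x_2(t)$ is a deterministic term plus $\Lambda_t\eta_1$, where $\Lambda_t$ is a continuous linear functional. Apply the noise $\varphi_\mu\e_1$ from the zero initial state. For \eqref{eq:control}, take $\varphi=1$ near zero. Then $x_1(T-\mu)=0$ and $x_1(T^-)=-1$, as in item i). For \eqref{eq:diff}, take $\varphi(s)=s$ near zero. Then $x_2(T^-)=-1/\mu$. In both cases, $\sup_t|\Lambda_t\varphi_\mu|\ge1/\mu$.

By \eqref{eq:CM}, $\sup_t\operatorname{Var}(\Lambda_tB^H)\ge\mu^{2H-2}/C$ for every $\mu$, so this supremum is infinite. Under the noise $\sigma B^H\e_1$, each $x_2(t)$ is Gaussian. Thus $\PP(\sup_t|x_2(t)|\le M)\le\inf_t\PP(|x_2(t)|\le M)=0$ for every $M$. \qed

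\subsection{Proof of Theorem \ref{thm:path}}

Put $(\mb b,\mb c)=(\e_n,\bm\gamma)$ for the controller and $(\mb b,\mb c)=(\bm\beta,\e_1)$ for the differentiator. In both cases $\mb c^\top\mb b=1$ and $c_1>0$. With $x_{n+1}=0$, both systems read
\begin{equation}\label{eq:unified}
\dot x_i=x_{i+1}-b_ih^{n-i}\psi+d_i,\qquad \psi=\Psi\Bigl(\frac{z+\nu}{h^n}\Bigr),\qquad z=\sum_{i=1}^nc_ih^{i-1}x_i.
\end{equation}
Since $|\Psi(w)|\le K|w|$, no solution escapes before $T$.

For $\mu\in(0,T]$ and $t=T-\mu+\mu\theta$, define
\begin{equation}\label{eq:scaling}
x_i^{[\mu]}(\theta)=\frac{x_i(t)}{\mu^{n+1-i}},\qquad d_i^{[\mu]}(\theta)=\frac{d_i(t)}{\mu^{n-i}},\qquad \nu^{[\mu]}(\theta)=\frac{\nu(t)}{\mu^n}.
\end{equation}
These functions satisfy \eqref{eq:unified} with deadline $1$ and the same values of $\psi$. The choice $\mu=T$ changes $L$, $R$, the size and energy of $\nu$, and the constants in \eqref{eq:smallball} and \eqref{eq:modulus} only by bounded factors. We therefore assume $T=1$ when proving upper bounds.

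Let $\tau=-\log h$ and $\zeta_i=x_i/h^{n+1-i}$. With a prime denoting $d/d\tau$, system \eqref{eq:unified} becomes
\begin{equation}\label{eq:scaled}
\bz'=\mb F\bz-\mb b\,\Psi(\mb c^\top\bz+\tilde\nu)+\tilde{\mb d},\qquad \tilde\nu=\frac{\nu}{h^n},\quad \tilde d_i=\frac{d_i}{h^{n-i}}.
\end{equation}
The first lemma shows that a tooth confines the trajectory while the scaled noise is small.

\begin{lemma}\label{lem:barrier}
There is $K_0$, depending only on $n$, with the following property. For $K\ge K_0$ and $M\ge1$, there are $\varepsilon\in(0,1)$ and $C$ such that every solution of \eqref{eq:scaled} on an interval $[0,\tau_1)$, $\tau_1\le\infty$, with
\[
\|\bz(0)\|\le M,\qquad \|\tilde{\mb d}\|\le M(1+e^{-\tau}\|\bz\|),\qquad |\tilde\nu|\le\varepsilon
\]
satisfies $\|\bz\|\le C$ on that interval.
\end{lemma}

\begin{proof}
Let $\mb P=\mb I-\mb b\mb c^\top$, $w=\mb c^\top\bz$, and $\bm\xi=\mb P\bz\in\ker\mb c^\top$. Then
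\[
\bm\xi'=\mb P\mb F\bm\xi+\mb P\mb F\mb b\,w+\mb P\tilde{\mb d},\qquad
w'=\mb c^\top\mb F\bz-\Psi(w+\tilde\nu)+\mb c^\top\tilde{\mb d}.
\]
The matrix $(\lambda\mb I-\mb F)^{-1}$ is upper triangular, with $(i,k)$ entry $\prod_{m=i}^k(\lambda-n-1+m)^{-1}$ for $i\le k$. The matrix determinant lemma, $\mb c^\top\mb b=1$, and \eqref{eq:gains} give
\[
\det(\lambda\mb I-\mb P\mb F)=\lambda\det(\lambda\mb I-\mb F)\,\mb c^\top(\lambda\mb I-\mb F)^{-1}\mb b=\lambda(\lambda+1)^{n-1}.
\]
Since $\mb P\mb F$ maps into $\ker\mb c^\top$, its restriction to this space has only the eigenvalue $-1$. Choose an inner product on $\ker\mb c^\top$ with $\langle\bm\xi,\mb P\mb F\bm\xi\rangle_*\le-\frac12|\bm\xi|_*^2$, and scale it so that $|\mb P\mb F\mb b|_*\le\frac14$. Then $V(\bz)=\max\{|\mb c^\top\bz|,|\mb P\bz|_*\}$ is a norm on $\RR^n$. Choose $\kappa$ with $|\mb c^\top\mb F\bz|\le\kappa V(\bz)$ for all $\bz$, and set $K_0=2\kappa+1$.

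By equivalence of norms, $V(\tilde{\mb d})\le M_1(1+e^{-\tau}V(\bz))$ for some $M_1$. Fix $\tau_0\ge0$ with $M_1e^{-\tau_0}\le1/8$. For $|\tilde\nu|\le1$, Gr\"onwall's inequality bounds $V(\bz)$ by a constant for $\tau\le\tau_0$. Choose an integer $j\ge\max\{j_0,8M_1\}$ above this constant, and put $\varepsilon=2^{-j-1}$.

Write $V=V(\bz(\tau))$, and consider the times $\tau\ge\tau_0$ with $j\le V\le j+\varepsilon$. At these times $V(\tilde{\mb d})\le V/4$. If $|\bm\xi|_*=V$, then
\[
|\bm\xi|_*'\le-\tfrac12V+\tfrac14V+\tfrac14V=0.
\]
If $|w|=V$, then $w+\tilde\nu$ has the sign of $w$, and its modulus is within $2^{-j}$ of $j$ and at least $V/2$. Hence $\Psi(w+\tilde\nu)=K(w+\tilde\nu)$, and
\[
|w|'\le\kappa V-\tfrac12KV+\tfrac14V\le0.
\]
So the absolutely continuous function $V$ has $V'\le0$ at almost all of these times, and it cannot exceed $j$.
\end{proof}

The second lemma shows that a curve of finite length cannot follow a rough signal.

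\begin{lemma}\label{lem:capture}
Let $t_1\le1$, let $g$ be absolutely continuous on $[0,t_1]$, and put $\ell=1+\int_0^{t_1}|\dot g|\,dt$. For $\delta\in(0,1]$, the set $E=\{t\in[0,t_1]:|\nu(t)-g(t)|\le\delta\}$ satisfies
\[
|E|^2\le18\,\ell\,\delta^{\alpha-1}\En(\nu).
\]
\end{lemma}

\begin{proof}
Split $[0,t_1]$ into at most $2\ell/\delta$ intervals $I_k$ with $\int_{I_k}(1+|\dot g|)\,dt\le\delta$. For $t,t'\in E\cap I_k$, we have $|t-t'|+|\nu(t)-\nu(t')|\le3\delta$. Hence $\sum_k|E\cap I_k|^2\le(3\delta)^\alpha\En(\nu)$. The Cauchy--Schwarz inequality gives $|E|^2\le(2\ell/\delta)(3\delta)^\alpha\En(\nu)$.
\end{proof}

In the closed loop, the length of the relevant curves is itself controlled by $\int|\psi|$. This leads to an inequality that can be solved for $\int|\psi|$.

\begin{lemma}\label{lem:transparent}
For every $M\ge1$ there is $C$ such that, if $\En(\nu)<\infty$, every solution of \eqref{eq:unified} with $\|\x(0)\|\le M$ and $\|\mb d\|\le M(1+\|\x\|)$ satisfies
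\[
\sup_{t<1}\|\x(t)\|+\int_0^1\bigl(\|\dot\x\|+|\psi|\bigr)dt\le C\log\bigl(2+\En(\nu)\bigr).
\]
\end{lemma}

\begin{proof}
Fix $t_1<1$ and put $S=1+\int_0^{t_1}|\psi|\,dt$, which is finite. All constants below are independent of $t_1$. Since $h\le1$, we have $\|\dot\x\|\le C(1+\|\x\|+|\psi|)$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:BV}
\sup_{t\le t_1}\|\x(t)\|+\int_0^{t_1}\|\dot\x\|\,dt\le CS.
\end{equation}
Hence $\int_0^{t_1}|\dot z|\,dt\le CS$, and the curves $g_j^\pm=\pm jh^n-z$ satisfy $1+\int_0^{t_1}|\dot g_j^\pm|\,dt\le CjS$.

Let $m\ge j_0$ be an integer, and consider a time at which $|\psi|>K(m+1)$. By \eqref{eq:comb}, the argument of $\Psi$ is then within $2^{1-j}$ of $j$ or $-j$, for some integer $j>m$. Thus $|\psi|\le K(j+1)$, and $|\nu-g_j^\pm|\le2^{1-j}h^n\le2^{1-j}$ for one of the signs. Lemma~\ref{lem:capture} yields
\begin{align*}
S&\le1+K(m+1)+C\sqrt{S\,\En(\nu)}\sum_{j>m}j^{3/2}2^{-j(\alpha-1)/2}\\
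&\le Cm+C_1\sqrt{S\,\En(\nu)}\;2^{-m(\alpha-1)/4}.
\end{align*}
Take the least $m\ge j_0$ with $C_1\sqrt{\En(\nu)}\,2^{-m(\alpha-1)/4}\le1/2$. Then $m\le C\log(2+\En(\nu))$. Since $\sqrt S\le S$, the last term is at most $S/2$, so $S\le C\log(2+\En(\nu))$. Insert this in \eqref{eq:BV} and let $t_1\to1$.
\end{proof}

The last lemma joins the two regimes at the time $1-\mu$ and allows for a constant sensor offset.

\begin{lemma}\label{lem:join}
Let $K\ge K_0$. Given $L,R$, there are $\varepsilon\in(0,1)$ and $C$ with the following property. If $\mu\in(0,1]$ and $\rho\in\RR$ satisfy
\begin{equation}\label{eq:quiet}
|\rho|\le\mu^{n-1},\qquad |\nu(t)-c_1\rho|\le\varepsilon h^n\quad\text{for }0\le t<1-\mu,
\end{equation}
then every solution with $\|\x(0)\|\le R$ and \eqref{eq:dist} satisfies, on $[0,1)$,
\[
|x_i(t)|\le|\rho|\,\delta_{i1}+Ch^{n+1-i}+C\mu^{n+1-i}\log\bigl(2+\En(\nu^{[\mu]})\bigr).
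\]
\end{lemma}

\begin{proof}
The pair $\bar\x=\x+\rho\e_1$, $\bar\nu=\nu-c_1\rho$ also satisfies \eqref{eq:unified}. By \eqref{eq:dist},
\[
|d_i|\le L\bigl(\delta_{in}+\mu^{n-1}+|\bar x_1|+\dots+|\bar x_i|\bigr).
\]
Put $\bar\zeta_i=\bar x_i/h^{n+1-i}$. For $h\ge\mu$, it follows that $|d_i|/h^{n-i}\le L(2+nh\|\bar\bz\|)$. Lemma~\ref{lem:barrier} provides $\varepsilon$ and gives $|\bar x_i|\le Ch^{n+1-i}$ for $h\ge\mu$. In particular, $\|\bar\x^{[\mu]}(0)\|\le C$.

For $h\le\mu$, the same bound on $d_i$ gives $|d_i^{[\mu]}|\le L(2+n\|\bar\x^{[\mu]}\|)$. Apply Lemma~\ref{lem:transparent} to $\bar\x^{[\mu]}$, noting that a constant shift does not change the energy, and undo \eqref{eq:scaling}.
\end{proof}

\textbf{Item i)}: By \eqref{eq:dist}, $|\tilde d_i|\le L(1+nh\|\bz\|)$. Lemma~\ref{lem:barrier} bounds $\bz$, and hence $\psi$. The algorithms depend on time only through $h$, so starting at time $s$ amounts to replacing $T$ by $T-s$. This gives the absolute deadline.

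\textbf{Item ii)}: Apply Lemma~\ref{lem:transparent}. The limit exists because $\dot\x$ is integrable.

\textbf{Item iii)}: We have $|\nu|\le C_2\bar\eta$ for a constant $C_2\ge1$. Condition \eqref{eq:quiet} holds with $\rho=0$ and $\mu=\min\{1,(C_2\bar\eta/\varepsilon)^{1/n}\}$, and $\mu\ge\bar\eta$. A change of variables and $\mu^{-n}\ge\mu^{-1}$ give
\[
\En(\nu^{[\mu]})\le\mu^{\alpha-2}\En(\nu)\le\En(\nu)/\bar\eta.
\]
The claim follows from Lemma~\ref{lem:join}.

\textbf{Item iv)}: The operator $\pi\mapsto\sum_ic_ih^{i-1}\pi^{(i-1)}$ is the identity for the differentiator. For the controller, it multiplies $h^m$ by $(n-m+1)^{n-1}$, by \eqref{eq:gains} with $\lambda=n-m$. It is therefore invertible on polynomials of degree less than $n$. Choose such a polynomial $\pi$ whose image is the Taylor polynomial of $\nu$ of degree $n-1$ at $t=1$, and let $\bar\nu$ be the Taylor remainder.

The variables $\bar x_i=x_i+\pi^{(i-1)}$ satisfy \eqref{eq:unified} with noise $\bar\nu$. Both $\tilde\nu=\bar\nu/h^n$ and $\tilde\nu'$ are bounded. With $\bar\zeta_i=\bar x_i/h^{n+1-i}$, the vector $\bar\bz+\mb b\tilde\nu$ satisfies \eqref{eq:scaled} with no noise and with the bounded disturbance $d\,\e_n+\mb b\tilde\nu'-\mb F\mb b\tilde\nu$. By Lemma~\ref{lem:barrier}, it is bounded. Hence $\psi$ is bounded and $x_i(1^-)=-\pi^{(i-1)}(1)$, which gives the claim. \qed

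\subsection{Proof of Theorem \ref{thm:random}}

\textbf{Item i)}: Let $T=1$ and fix $\alpha\in(1,2-H)$. The limits exist almost surely by Proposition~\ref{prop:rough} and Theorem~\ref{thm:path}-ii). Put
\[
\mu_0=\sigma^{1/(n-H)},\qquad \mu_k=\min\{1,2^k\mu_0\},\qquad \rho=\nu(1)/c_1.
\]
Let $N$ be the least $k\ge0$ such that either $\mu_k=1$ or \eqref{eq:quiet} holds for $(\mu_k,\rho)$.

Suppose that $N>k$. Then $\mu_k<1$, and either $|\rho|>\mu_k^{n-1}$, or there is $m\ge k$ with $\mu_m<1$ and
\[
\sup_{1-\mu_{m+1}\le t\le1}|\nu(t)-\nu(1)|>\varepsilon\mu_m^n.
\]
For these indices, $\sigma\mu_k^{1-n}\le2^{-k}$ and $\sigma\mu_m^{H-n}\le2^{-m}$. Markov's inequality and \eqref{eq:modulus} thus give
\begin{equation}\label{eq:tail}
\PP(N>k)\le C_p2^{-kp}\qquad\text{for all }p\ge1,
\end{equation}
uniformly in $\sigma$.

The process $\nu^{[\mu_k]}$ satisfies \eqref{eq:smallball} with the constant $A\mu_k^{n-H}/\sigma\le A2^{kn}$. By Proposition~\ref{prop:rough}, $X_k=2^{-kn}\En(\nu^{[\mu_k]})$ has $\EE X_k\le C$. Define
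\[
Y_k=\log\bigl(2+\En(\nu^{[\mu_k]})\bigr)\le kn\log2+\log(2+X_k).
\]
Since $\log^{2p}(2+x)\le C_p(1+x)$ for $x\ge0$, we get $\EE Y_k^{2p}\le C_p(k+1)^{2p}$. For $Y=2^{Nn}Y_N$, the Cauchy--Schwarz inequality gives
\[
\EE Y^p\le\sum_{k\ge0}2^{knp}\,\PP(N=k)^{1/2}\bigl(\EE Y_k^{2p}\bigr)^{1/2}.
\]
This sum is bounded uniformly in $\sigma$, by \eqref{eq:tail} with a sufficiently large exponent.

Apply Lemma~\ref{lem:join} with $(\mu_N,\rho)$ if $\mu_N<1$, and with $(1,0)$ otherwise. It gives
\[
|x_i(t)|\le|\rho|\,\delta_{i1}+Ch^{n+1-i}+CY\mu_0^{n+1-i}.
\]
Since $\mu_0^{n+1-i}\le\sigma^{r_i}$, the claim holds with $Z_\sigma=CY+|\nu_0(1)|/c_1$.

\textbf{Item ii)}: We use the two-point method \citep[Chapter~2]{Tsybakov2009}. Choose $\varphi\in C_c^\infty((-1,1))$ with $\varphi(s)=e^s$ near zero. Put $\mu=T$ if $i=1$, and $\mu=T\sigma^{1/(n-H)}$ otherwise. Compare $f_0=0$ with $f_1=a\sigma\mu^H\varphi_\mu$. All derivatives of $f_1$ vanish at $t=0$. By \eqref{eq:CM}, a small $a>0$ independent of $\sigma$ ensures that
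\[
|f_1^{(n)}|\le L,\qquad \|f_1/\sigma\|_H\le1,\qquad \Delta:=f_1^{(i-1)}(T)\ge\sigma^{r_i}/C.
\]
By the Cameron--Martin theorem, the laws of $f_0+\sigma B^H$ and $f_1+\sigma B^H$ have Kullback--Leibler divergence $\frac12\|f_1/\sigma\|_H^2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Integrate $|\mathcal D|+|\mathcal D-\Delta|\ge\Delta$ against the minimum of the two laws. It follows that the two expected errors add up to at least $\Delta/2$. \qed

\subsection{Proof of Corollary \ref{cor:output}}

Let $T=1$. The error $\x=\mb q-\hat{\mb q}$ satisfies \eqref{eq:diff}. By Theorem~\ref{thm:path}, $\psi$ is integrable if $\eta_1$ is zero or rough. The variables $\hat\zeta_i=\hat q_i/h^{n+1-i}$ satisfy $\hat\bz'=(\mb F-\e_n\mb k^\top)\hat\bz+\bm\beta\psi$. Hence, for some $a>0$,
\[
\|\hat\bz(t)\|\le Ch^a\|\hat{\mb q}(0)\|+C\int_0^t\Bigl(\frac{1-t}{1-s}\Bigr)^a\frac{|\psi(s)|}{1-s}\,ds.
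\]
Dominated convergence gives $\|\hat{\mb q}(t)\|\le h\|\hat\bz(t)\|\to0$. Tonelli's theorem shows that $u=-\mb k^\top\hat\bz$ is integrable. The same argument applies from every initial time, which gives the absolute deadline. \qed

\subsection{Proof of Theorem \ref{thm:general}}

\textbf{Construction}: Let $\Phi(t;s,\bm\xi)$ be the flow of $\dot\x=\mb f(t,\x,\mb v(t,\x))$, and put $t_j=T(1-2^{-j})$ for $j\ge1$. By compactness, there is $R_j$ such that $\|\Phi(t;s,\bm\xi)\|<R_j$ whenever $0\le s\le t\le t_j$ and $\|\bm\xi\|\le2/(T-t_j)$. The function
\[
V_j(t,\y)=\|\Phi(t_j;t,\y)\|^2/R_j^2
\]
is smooth on its open domain and constant along the flow. Also, $\nabla_\y V_j\ne\mb 0$ where $V_j=1$. For $t\ge t_j$, the set $\{V_j\le2\}$ is the image of a closed ball under the flow. It is thus compact over compact time intervals and, by the uniformity assumption, shrinks to the origin as $t\to T$.

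List the compact sets
\[
S_{j,k}=\{(t,\y):V_j(t,\y)=1,\ t_k\le t\le t_{k+1}\},\qquad 1\le j\le k,
\]
as $S_1,S_2,\dots$, ordered first by $k$ and then by $j$. Decreasing widths $\delta_m>0$ will be chosen below. Let $U_m$ be the open $2\delta_m$-neighborhood of $S_m=S_{j,k}$ in $(t,\y)$-space. We take $\delta_m$ so small that $0<t<t_{k+2}$ on $U_m$. The family $\{U_m\}$ is then locally finite. Hence there is a smooth $G$ with values in $[0,1]$ such that
\begin{itemize}
\item $G=1$ within distance $\delta_m$ of $S_m$, for every $m$, and wherever $\|\y\|\ge2/h$;
\item $G=0$ at all points with $\|\y\|\le1/h$ that lie in no $U_m$.
\end{itemize}
The next two estimates hold for every such $G$.

\emph{(a) If $S_m=S_{j,k}$, there is $a_m>0$, depending only on $m$ and $\delta_m$, such that $V_j(t_j,\x(t_j))\le1$ and $\|\y-\x\|\le a_m$ imply $V_j(t,\x(t))\le2$ on $[t_j,t_{k+1}]$.}

Since the widths decrease, $G=1$ within distance $\delta_m$ of $S_{j,j}\cup\dots\cup S_{j,k}$. Choose $\theta\in(0,1)$ so that the shell $\{1\le V_j\le1+\theta,\ t_j\le t\le t_{k+1}\}$ lies within $\delta_m/2$ of this union. If $(t,\x)$ is in the shell and $a_m\le\delta_m/2$, then $G(t,\y)=1$. Therefore
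\[
\tfrac{d}{dt}V_j(t,\x)=\nabla_\y V_j(t,\x)^\top\bigl[\mb f(t,\x,\mb v(t,\y))-\mb f(t,\x,\mb v(t,\x))\bigr]\le Ca_m.
\]
If also $Ca_mT<\theta$, the shell cannot be crossed. This proves (a).

\emph{(b) Let $\sigma\in(0,1]$, and stop the solution when $\|\sigma\mb W\|$ reaches $1$ or the solution ceases to exist. Let $D_m$ be the integral of $\|\dot\x\|$ over the times before stopping at which $(t,\y)\in U_m$. There is $C_m\ge1$, independent of $\sigma$, the widths, and the initial state, such that for all sufficiently small $\delta_m$ we have $\|\dot\x\|\le C_m$ at these times and $\EE D_m\le C_m\delta_m/\sigma^2$.}

Let $Q$ be smooth, compactly supported in $(0,T)\times\RR^n$, and equal to $V_j-1$ near $S_m=S_{j,k}$. For small $\delta_m$, we have $|Q|\le C\delta_m$ and $\|\nabla_\y Q\|\ge1/C$ on $U_m$. Before stopping, $\dot\x$ is bounded independently of $G$ whenever $(t,\y)\in\operatorname{supp}Q$. Put $\chi(r)=(r^2+\delta_m^2)^{1/2}$, so that $|\chi'|\le1$ and $\chi''>0$. Apply It\^o's formula to $\chi(Q(t,\y(t)))$, stopping also when $\x$ leaves a large ball, and let the radius of the ball tend to infinity. This gives
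\[
\sigma^2\,\EE\int\chi''(Q)\,\|\nabla_\y Q\|^2\,dt\le C,
\]
where the integral runs up to the stopping time. On $U_m$, the integrand is at least $1/(C\delta_m)$. The expected time spent in $U_m$ is thus at most $C\delta_m/\sigma^2$, which proves (b).

Set $a_0=1$. Recursively, choose $\delta_m$ small enough for the requirements above, and then $a_m$ as in (a), so that
\begin{equation}\label{eq:widths}
C_m\delta_m\le2^{-m}a_{m-1}^4,\qquad a_m\le a_{m-1}/2.
\end{equation}
Fix a corresponding $G$.

\textbf{Item i)}: Given $\x(s)=\bm\xi$, choose $j$ with $t_j\ge s$ and $\|\bm\xi\|\le2/(T-t_j)$. Before $t_j$, the solution follows $\Phi$ whenever $\|\x\|\ge2/(T-t_j)$. Hence it exists up to $t_j$, and $\|\x(t_j)\|<R_j$. By (a), $V_j(t,\x(t))\le2$ for all $t\ge t_j$, so $\x(T^-)=\mb 0$.

\textbf{Item ii)}: Let $\epsilon<1$. By item i), we can fix $j$ with $V_j(t_j,\x^0(t_j))<1$. Fix $k_0>j$ such that the sets $\{V_1\le2\},\dots,\{V_j\le2\}$ lie in $\{\|\y\|\le\epsilon/8\}$ for $t\ge t_{k_0}$. Then $\|\x^0\|\le\epsilon/8$ on $[t_{k_0},T)$. On $[0,t_{k_0}]$, continuous dependence gives $\x^\sigma\to\x^0$ uniformly, almost surely. It remains to show that $\|\x^\sigma\|\le\epsilon/2$ on $[t_{k_0},T)$ with probability tending to one.

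For small $\sigma$, define $m$ by $a_{m+1}^2<\sigma\le a_m^2$. Let $k$ be the largest integer such that $S_{j,k-1}$ has index at most $m$ in the list. Both $m$ and $k$ tend to infinity as $\sigma\to0$. With probability tending to one, $\sup_t\|\sigma\mb W(t)\|\le a_m$ and $V_j(t_j,\x^\sigma(t_j))\le1$. On this event, (a) gives $\|\x^\sigma\|\le\epsilon/8$ on $[t_{k_0},t_k]$.

Still on this event, consider a time interval after $t_k$ on which $\epsilon/4\le\|\x^\sigma\|\le\epsilon/2$. For small $\sigma$, we have $\|\y\|\le1/h$ there, and $(t,\y)$ avoids the neighborhoods of all $S_{j',k'}$ with $j'\le j$ and $k'\ge k$. Neighborhoods with $k'\le k-2$ do not reach $t_k$. The displacement of $\x^\sigma$ over the interval thus has three contributions.
\begin{itemize}
\item Outside all $U_l$, the input is zero. These times contribute at most $C(T-t_k)$.
\item The neighborhood $U_l$ of a set $S_{j',k-1}$ extends at most $2\delta_l$ past $t_k$. It contributes at most $2C_l\delta_l\le2^{1-l}$, and $l\ge k-1$.
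\item Each $S_{j',k'}$ with $j'>j$ and $k'\ge k$ has index $l\ge m+2$, since $S_{j,k}$ has index at least $m+1$. These sets contribute at most $D=\sum_{l\ge m+2}D_l$. By (b), \eqref{eq:widths}, and $\sigma^2>a_{m+1}^4$, we have $\EE D\le2^{-m-1}$.
\end{itemize}
The resulting bound does not depend on the interval and tends to zero in probability. When it is below $\epsilon/4$, the norm $\|\x^\sigma\|$ cannot pass from $\epsilon/4$ to $\epsilon/2$. The solution then exists on $[0,T)$ and satisfies the required bound. \qed

\end{document}
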